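# SECOND ORDER CONDITIONS WITHOUT COERCIVITY FOR DEGENERATE MULTIPLE INTEGRALS IN GEVREY SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider extremum problems for one unknown function of $n$ variables, with finitely many objectives and constraints given by first order integrals. The Legendre matrices along the reference function are assumed to be analytic. Each semidefinite Legendre matrix of a Lagrangian is assumed to satisfy Hörmander's bracket condition at one point, and may degenerate in any way elsewhere.

We show that the finite-dimensional pair of second order conditions, with multipliers depending on the direction, remains valid in Gevrey spaces of index close to 1, once the second variation is relaxed to measurable directions. Nonnegativity is necessary for optimality and positivity is sufficient. No coercivity, strengthened Legendre condition or constraint qualification is assumed. An analytic example in three variables shows that the Gevrey space cannot be replaced by $C^\infty$.

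**Key words and phrases:** second order sufficient conditions; degenerate Legendre condition; direction-dependent multipliers; Gevrey spaces; small divisors.

## Table of contents

1. Introduction
2. The general conditions
3. A multiplier of finite index
4. Auxiliary results on the set of degeneracy
5. Estimates for a nonnegative second variation
6. An interpolation inequality
7. The proof of Theorem 2.1 and a consequence
8. An example
9. Summary of the conditions
10. References

## 1. Introduction

This paper gives a pair of second order optimality conditions for multiple integrals whose Legendre form is allowed to degenerate. The problem is

$$
\begin{aligned}
&\text{minimize } (F_1(u),\dots,F_p(u))\\
&\text{subject to } F_i(u)\le 0\ \ (p<i\le l),\quad F_i(u)=0\ \ (l<i\le m),\quad u=u_0 \text{ on }\partial\Omega .
\end{aligned}\tag{P}
$$

Here $u$ is real valued and $F_i(u)=\int_\Omega L_i(x,u,\nabla u)\,dx$, with integrands $L_i(x,u,\xi)$ of class $C^\infty$. The set $\Omega\subset\mathbb R^n$ is a bounded connected Lipschitz domain. We assume that some function $b$, analytic near $\overline\Omega$, is positive in $\Omega$ and zero on $\partial\Omega$. Balls and convex polytopes are examples. Minimization is local and in the Pareto sense. The topology which defines "local" is part of the question.

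BEN-TAL and ZOWE [5, Theorem 8.2] proved that at an optimal point each critical direction has a multiplier for which the second variation is nonnegative. In finite dimensions the strict inequality is sufficient [5, Theorem 11.1]. Their example $\sum s_ix_i^2-\sum x_i^4$ in $l_2$ shows that it is not sufficient in general. In the calculus of variations this difficulty goes back to SCHEEFFER [18].

The usual remedy is to require uniform positivity in some norm; see MAURER-ZOWE [15] and IOFFE [14]. Pointwise positivity is enough for the Legendre forms of HESTENES [12]; see BONNANS-SHAPIRO [7]. For (P) this calls for a positive definite Legendre matrix. CHRISTOF-WACHSMUTH [10] admit generalized directions under a nondegeneracy condition. With one independent variable, singular extremals are treated by uniform positivity after a transformation (see ARONNA [2]), and piecewise regular ones by Jacobi curves (AGRACHEV-MOTTA [1]).

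Here we show that pointwise positivity, on measurable directions, is sufficient when the Legendre matrices are analytic and satisfy a bracket condition at a single point (Theorem 2.1). They may be singular everywhere, and they may vanish to any finite order on any proper analytic subset. Optimality is obtained in a Gevrey space, which contains variations with arbitrarily small support around every point. This conclusion is weaker than a classical weak minimum. Some such weakening is unavoidable: under the same hypotheses optimality can fail in every $C^k$, even for an analytic integrand (Theorem 2.2). Vector valued unknowns and pointwise constraints are not treated.

Several ingredients have known sources.

- Multipliers of finite index appear in ARUTYUNOV [3].
- Relaxation in measure and the use of $Q(|v|)=Q(v)$ come from criticality theory; see PINCHOVER-TINTAREV [17] and SCHMIDT [19]. This is the closest earlier work on the linear side. It provides positive weights, but not the rate at the set of degeneracy which the nonlinear problem requires.
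- Our barrier is a quantitative form of the propagation argument of BONY [8].
- Cubic terms are absorbed by interpolation with a stronger norm, as in BEAUCHARD-MARBACH [4].
- The example uses Liouville frequencies, in the tradition of GREENFIELD-WALLACH [11].

## 2. The general conditions

Let $u_0\in C^\infty(\overline\Omega)$ be feasible. We drop the inactive constraints and subtract constants from the objectives, so that $F=(F_1,\dots,F_m)$ vanishes at $u_0$. Put

$$P=\mathbb R^l_+\times\{0\}\subset\mathbb R^m,\qquad \Phi(u)=\operatorname{dist}(F(u),-P).$$

Thus $\Phi(u)=0$ means that $u$ is feasible and no worse than $u_0$ in any objective. We call $u_0$ *strictly optimal* if $\Phi(u)>0$ for all other $u$ in a neighborhood.

Let $X$ be the space of functions in $C^\infty(\overline\Omega)$ which vanish on $\partial\Omega$. Write $F'$ and $F''$ for the derivatives at $u_0$, restricted to $X$. The critical cone and the set of multipliers are

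$$D=\{d\in X: F'd\in -P\},\qquad \Lambda=\{\lambda\in\mathbb R^m:\ |\lambda|=1,\ \lambda_1,\dots,\lambda_l\ge0,\ \lambda F'=0\}.$$

An integration by parts gives

$$Q_\lambda(d):=\lambda F''(d,d)=\int_\Omega a_\lambda\nabla d\cdot\nabla d+V_\lambda d^2 ,$$

where $V_\lambda\in C^\infty(\overline\Omega)$ and $a_\lambda=\sum\lambda_i\,\partial_\xi^2L_i(x,u_0,\nabla u_0)$ is the *Legendre matrix*. Put $q(d)=\max_{\lambda\in\Lambda}Q_\lambda(d)$, with $\max\emptyset=-\infty$. For measurable $d:\Omega\to\mathbb R$, taken modulo null sets, define

$$\bar q(d)=\inf\Big\{\liminf_{j\to\infty} q(d_j):\ d_j\in D,\ d_j\to d\text{ in measure}\Big\},\qquad \inf\emptyset=+\infty .\tag{2.1}$$

The rows of a symmetric matrix function $a$ define vector fields $Z_i=\sum_ja_{ij}\partial_j$. We call $a$ *bracket generating at $x$* if these fields and their iterated Lie brackets span $\mathbb R^n$ at $x$. This holds in particular if $\det a(x)\neq0$. Our two assumptions are:

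**(A)** The matrices $\partial_\xi^2L_i(x,u_0(x),\nabla u_0(x))$ extend analytically to a neighborhood of $\overline\Omega$.

**(H)** If $\lambda\in\Lambda$ and $a_\lambda$ is positive semidefinite on $\Omega$, then $a_\lambda$ is bracket generating at some point of $\Omega$.

Finally, for $s\ge1$ and $h>0$ let

$$\|v\|_{s,h}=\sup_\alpha\frac{\|\partial^\alpha v\|_\infty}{h^{|\alpha|}\,(|\alpha|!)^s}.$$

The Gevrey space $X_s$ is the Fréchet space of all $v\in X$ for which these norms are finite for every $h$. For $s>1$ its elements of compact support are dense in $H^1_0(\Omega)$.

**Theorem 2.1** *Suppose (A) and (H) hold.*

*(i) If $u_0$ is optimal in $u_0+X_s$ for some $s>1$, then $\bar q(d)\ge0$ for every measurable $d$.*

*(ii) Suppose $\bar q(d)>0$ for every measurable $d\ne0$. Then there is $s_0>1$ such that $u_0$ is strictly optimal in $u_0+X_s$ for $1\le s<s_0$. More precisely, for such $s$ and all $h>0$, $M>0$, $\nu>2$ there is $\varepsilon>0$ such that*

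$$\Phi(u_0+v)\ge\|v\|_{C^1}^{\nu}\quad\text{whenever } v\in X,\ \ \|v\|_{s,h}\le M,\ \ \|v\|_{L^1}\le\varepsilon .\tag{2.2}$$

**Theorem 2.2** *There is an unconstrained problem (P) with one objective, on a domain $\Omega\subset\mathbb R^3$ with analytic boundary, with the following properties. The integrand is polynomial in $(u,\xi)$, with coefficients analytic near $\overline\Omega$. The function $u_0=0$ is stationary, the Legendre matrix is positive definite in $\Omega$, and $\bar q(d)>0$ for every measurable $d\neq0$. Nevertheless $F(u_j)<F(0)$ for a sequence $u_j\in C_c^\infty(\Omega)$ which tends to $0$ in $C^\infty(\overline\Omega)$.*

**Remark.** Suppose $\Lambda\neq\emptyset$ and all $a_\lambda$, $\lambda\in\Lambda$, are positive definite on $\overline\Omega$. By Gårding's inequality and Rellich's theorem, a sequence which converges in measure and has $q(d_j)$ bounded above is then bounded in $H_0^1$. Hence $\bar q=q$ on the $H_0^1$-closure of $D$, and $\bar q=+\infty$ elsewhere. In this regular case the hypothesis of (ii) is the classical one.

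Sections 3 to 6 prepare the proof of Theorem 2.1, which is completed in section 7. Theorem 2.2 is proved in section 8. The letters $c,C$ denote positive constants which may change from line to line.

## 3. A multiplier of finite index

The *index* of a quadratic form is the supremum of the dimensions of the subspaces on which it is negative definite. The following fact is essentially known [3]. We include a short proof.

**Lemma 3.1** *If $q(d)>0$ for all nonzero $d\in\ker F'$, then $Q_\lambda$ has finite index on $X$ for some $\lambda\in\Lambda$.*

**Proof.** The cone $S=-P+F'X$ is polyhedral, and $\Lambda$ is the set of unit vectors which are nonpositive on $S$. Hence $F''(d,d)\notin S$ for $0\ne d\in\ker F'$.

Let $E\neq\{0\}$ be a finite-dimensional subspace of $\ker F'$, with the $L^2$ scalar product. On its unit sphere, $\operatorname{dist}(F''(d,d),S)$ attains a minimum $\mu>0$ at some $d_*$. Let $z$ be the point of $S$ nearest to $F''(d_*,d_*)$. Then

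$$F''(d_*,d_*)-z=\mu\lambda,\qquad\lambda\in\Lambda,\qquad\lambda z=0 .$$

The bilinear map $G(d,e)=F''(d,e)-\langle d,e\rangle z$ satisfies $|G(d,d)|\ge\mu\|d\|^2$ on $E$. Suppose $e\in E$ satisfies the $m+1$ linear conditions $\langle d_*,e\rangle=0$ and $G(d_*,e)=0$. Taking $d=d_*+te$ gives $|\mu\lambda+t^2G(e,e)|\ge\mu$ for all $t$. Therefore $Q_\lambda(e)=\lambda G(e,e)\ge0$.

So the set $\Lambda_E$ of multipliers whose index on $E$ is at most $m+1$ is nonempty. It is compact, and it decreases as $E$ grows. Hence some $\lambda$ belongs to all $\Lambda_E$. Since $\ker F'$ has codimension at most $m$, the index of $Q_\lambda$ on $X$ is at most $2m+1$. qed

**Lemma 3.2** *If $Q_\lambda$ has finite index, then $a_\lambda$ is positive semidefinite.*

**Proof.** Otherwise $a_\lambda\xi\cdot\xi<0$ on some ball, for some $\xi$. For each nonzero test function $\chi$ supported in this ball, $Q_\lambda(\chi\sin(k\,\xi\cdot x))<0$ for large $k$. Choosing disjoint supports gives infinite index. qed

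## 4. Auxiliary results on the set of degeneracy

Until the end of section 6 we fix a form

$$Q(v)=\int_\Omega\Gamma(v)+Vv^2,\qquad\Gamma(v)=a\nabla v\cdot\nabla v,$$

of finite index on $X$. We assume that $V\in C^\infty(\overline\Omega)$, and that $a$ is analytic near $\overline\Omega$ and bracket generating at some point of $\Omega$. Since $a$ is semidefinite, $(Z_iv)^2\le C\,\Gamma(v)$.

Write $Q(v,w)$ for the associated bilinear form. For smooth $\chi$ and $\vartheta$ we have the identities

$$Q(\chi v)=Q(v,\chi^2v)+\int\Gamma(\chi)v^2,\tag{4.1}$$

$$Q(v)=Q(v\sin\vartheta)+Q(v\cos\vartheta)-\int\Gamma(\vartheta)v^2 .\tag{4.2}$$

We use three standard properties of a function $g$ which is analytic near $\overline\Omega$ and not identically zero on $\Omega$; see [6].

- **(a)** There is $\delta_0\in(0,1]$ such that $|\nabla g|\ge|g|$ at the points of $\overline\Omega$ where $|g|\le\delta_0$. This follows from Łojasiewicz's gradient inequality.
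- **(b)** There is $\beta>0$ such that $\{x\in\Omega:|g|<\delta\}$ has measure at most $C\delta^\beta$. This follows from the preparation theorem.
- **(c)** $\int_\Omega|\nabla(f\circ g)|\le C$ for all monotone Lipschitz $f:\mathbb R\to[0,1]$. Indeed, cover $\overline\Omega$ by finitely many closed cubes in the domain of $g$. By Gabrielov's finiteness theorem, the number of intervals of monotonicity of $g$ on their axis-parallel segments is bounded.

**Lemma 4.1** *There is a matrix $Y$, whose columns are the fields $Z_i$ and finitely many of their iterated brackets, such that $\sigma=\det(YY^T)$ satisfies*

$$|a\nabla\sigma|\le C\sigma\quad\text{on }\overline\Omega ,\tag{4.3}$$

*and $\sigma>0$ exactly at the points of $\overline\Omega$ where $a$ is bracket generating.*

**Proof.** Consider the brackets $[Z_{i_1},[Z_{i_2},\dots,Z_{i_j}]]$, which span the Lie algebra. The ring of analytic germs at a point is Noetherian. So each point of $\overline\Omega$ has a neighborhood on which, for some $j$, the brackets of length $j+1$ are analytic combinations of shorter ones. By induction, all longer brackets are such combinations on the same neighborhood.

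Take a finite subcover, let $J$ be the largest $j$, and let $Y$ list all these brackets of length at most $J$. The last assertion is then clear.

Differentiating $Y$ entrywise along $Z_i$ gives locally $Z_iY=YC_i+(DZ_i)Y$, with a bounded matrix $C_i$. Where $\sigma>0$ it follows that

$$Z_i\sigma=\sigma\,\big[\operatorname{tr}\big((C_i+C_i^T)\,Y^T(YY^T)^{-1}Y\big)+2\operatorname{div}Z_i\big].$$

The matrix $Y^T(YY^T)^{-1}Y$ is an orthogonal projection, so $|Z_i\sigma|\le C\sigma$. Where $\sigma=0$ we have $\nabla\sigma=0$, because $\sigma\ge0$. qed

Put $\rho=b\sigma$ and $U=\{x\in\Omega:\rho>0\}$. The open set $U$ has full measure in $\Omega$. From now on $\delta_0$ and $\beta$ are the constants of (a) and (b) for $g=\rho$, and level sets of $\rho$ are taken in $\Omega$.

**Proposition 4.2** *There is $\kappa\in C_c^\infty(U)$, $\kappa\ge0$, such that*

$$\widetilde Q(v):=Q(v)+\int\kappa v^2\ \ge\int_{\rho\ge\delta_0}v^2\qquad\text{for all }v\in H_0^1(\Omega).\tag{4.4}$$

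**Proof.** There is a compact $K\subset U$ such that $Q\ge0$ on $C_c^\infty(U\setminus K)$. Otherwise we could choose infinitely many functions with disjoint supports on which $Q$ is negative.

Take $\vartheta\in C_c^\infty(U)$ equal to $\pi/2$ near $K$. By (4.2),

$$Q(v)\ge-\int\big(|V|\sin^2\vartheta+\Gamma(\vartheta)\big)v^2\qquad\text{for }v\in C_c^\infty(U).$$

The set $\{\rho\ge\delta_0\}$ is compact in $U$. Hence (4.4) holds, with a suitable $\kappa$, for all Lipschitz functions with compact support in $U$.

To remove this restriction, let $f_\epsilon(t)$ equal $0$ for $t\le\epsilon^2$, equal $1$ for $t\ge\epsilon$, and be linear in $\log t$ in between. Put $\chi_\epsilon=f_\epsilon(\sigma)$. By (4.3),

$$\Gamma(\chi_\epsilon)\le Cf_\epsilon'(\sigma)^2\,\sigma\,|\nabla\sigma|\le \frac{C|\nabla\chi_\epsilon|}{|\log\epsilon|}.$$

By (c), $\int\Gamma(\chi_\epsilon)\to0$ as $\epsilon\to0$. Also $\chi_\epsilon\to1$ almost everywhere. For $v\in C_c^\infty(\Omega)$ it follows that $\chi_\epsilon v\to v$ in the norm

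$$\mathcal E(v)=\Big(\int\Gamma(v)+v^2\Big)^{1/2}.$$

Both sides of (4.4) are continuous in this norm. So (4.4) holds on $C_c^\infty(\Omega)$, and then on $H_0^1(\Omega)$. qed

We write $N(v)=\widetilde Q(v)^{1/2}$. This is a seminorm.

## 5. Estimates for a nonnegative second variation

The next lemma is the place where it matters that the unknown is scalar. It uses only that $\Omega$ is bounded and open, that $a$ is semidefinite and smooth near $\overline\Omega$, that the zero order coefficient is bounded, and that $\widetilde Q\ge0$ on $H^1_0(\Omega)$. We extend the fields $Z_i$ from $\overline\Omega$ to smooth fields of compact support on $\mathbb R^n$, and write $e^{tZ}$ for their flows.

**Lemma 5.1** *There is $C_1$ with the following property. Let $Z=\pm Z_i$, $0<r\le\frac12$ and $0\le T\le1$. Suppose the arc $e^{tZ}x$, $0\le t\le T$, has distance more than $C_1r$ from the complement of $\Omega$. Then for all $v\in H_0^1(\Omega)$,*

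$$\int_{B(x,r)}|v|\le\exp(r^{-C_1})\Big(N(v)+\int_{B(e^{TZ}x,\,C_1r)}|v|\Big).$$

**Proof.** Let $L\ge1$ bound $|Z|$ and the Lipschitz constants of $e^{tZ}$ for $|t|\le1$. Put $B'=B(e^{TZ}x,3Lr)$. If $T\le r/L$, then $B(x,r)\subset B'$ and there is nothing to prove.

Let $T>r/L$. Choose $\zeta\in C_c^\infty(B(x,3r))$ with $0\le\zeta\le1$, $\zeta=1$ on $B(x,2r)$, and $\|\zeta\|_{C^2}\le Cr^{-2}$. Define

$$\varphi(y)=\int_0^Te^t\,\zeta(e^{-tZ}y)\,dt,\qquad\eta=\frac r{2L}.$$

If $C_1\ge3L$, then $\varphi$ has compact support in $\Omega$. Moreover $0\le\varphi\le2$, $\|\varphi\|_{C^2}\le Cr^{-2}$, and $\varphi\ge2\eta$ on $B(x,r)$. Integration by parts in $t$ gives

$$Z\varphi(y)=\varphi(y)+\zeta(y)-e^T\zeta(e^{-TZ}y).$$

Outside $B'$ we thus have $Z\varphi\ge\varphi$. Hence $\Gamma(\varphi)\ge cr^2$ at the points outside $B'$ where $\varphi>\eta$.

Put $f=(\varphi-\eta)_+$ and $\psi=f^k$, with an integer $k\ge3$. Then

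$$w:=\operatorname{div}(a\nabla\psi)-(V+\kappa)\psi=f^{k-2}\big[k(k-1)\Gamma(\varphi)+kf\operatorname{div}(a\nabla\varphi)-(V+\kappa)f^2\big].$$

Take $k=\lceil Cr^{-4}\rceil$ with $C$ large. Outside $B'$ the square bracket is then at least $1$ wherever $f>0$. So $w\ge0$ outside $B'$, and $w\ge\eta^{k-2}\ge\exp(-Cr^{-5})$ on $B(x,r)\setminus B'$. Also $\|w\|_\infty+N(\psi)\le\exp(Cr^{-4})$.

Now $\widetilde Q$ is nonnegative and $\widetilde Q(|v|)=\widetilde Q(v)$. The Cauchy-Schwarz inequality gives

$$\int|v|\,w=-\widetilde Q(|v|,\psi)\le N(v)N(\psi).$$

Therefore

$$\exp(-Cr^{-5})\int_{B(x,r)\setminus B'}|v|\le\exp(Cr^{-4})\Big(N(v)+\int_{B'}|v|\Big).$$

The assertion follows for large $C_1$. qed

**Proposition 5.2** *There are $C,\omega>0$ such that*

$$\int_{\rho\ge\delta}|v|\le\exp(C\delta^{-\omega})\,N(v)\qquad\text{for } v\in X,\ 0<\delta\le\delta_0 .\tag{5.1}$$

**Proof.** Fix $\delta$ and consider $x\in\Omega$ with $\delta\le\rho(x)\le\delta_0$. Then $|\nabla\rho(x)|\ge\delta$. Since $b(x)\ge c\delta$, the distance from $x$ to $\partial\Omega$ is at least $c\delta$. Since $\sigma(x)\ge c\delta$, the least eigenvalue of $YY^T$ at $x$ is at least $c\delta$. So some column $W$ of $Y$, a bracket of length $j\le J$, satisfies $|W\rho(x)|\ge c\delta^2$.

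By the commutator formula [16, Chapter 2], for either sign there is a product $\Psi_t$ of a bounded number of flows $e^{\pm tZ_i}$ such that

$$\Psi_t(x)=x\pm t^jW(x)+O(t^{j+1}),$$

uniformly in $x$. Choose the sign of $W\rho(x)$, and let $t$ be a small constant times $\delta^2$. Then

$$\rho(\Psi_t(x))\ge\rho(x)+t^j(c\delta^2-Ct)\ge\rho(x)+2\Delta,\qquad\Delta=c\,\delta^{2J+2}.$$

The broken arc from $x$ to $\Psi_t(x)$ has length at most $Ct$. It therefore stays at distance at least $c\delta$ from $\partial\Omega$.

Let $r$ be a small constant times $\Delta$. Apply Lemma 5.1 to the successive pieces of the arc, with radii $r,C_1r,C_1^2r,\dots$. On the last ball we have $\rho\ge\rho(x)+\Delta$. Writing $I(\tau)=\int_{\rho\ge\tau}|v|$, we obtain

$$\int_{B(x,r)}|v|\le\exp(C\delta^{-C})\big(N(v)+I(\rho(x)+\Delta)\big).$$

By (4.4), $I(\delta_0)\le CN(v)$. For $\delta\le\tau\le\delta_0$, cover $\{\tau\le\rho\le\delta_0\}$ by at most $Cr^{-n}$ balls of radius $r$ centered in this set. This gives

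$$I(\tau)\le\exp(C\delta^{-C})\big(N(v)+I(\tau+\Delta)\big).$$

Starting from $\tau=\delta$, we pass $\delta_0$ after at most $1+1/\Delta$ steps. This proves (5.1). qed

**Proposition 5.3** *Every sequence in $X$ on which $N$ is bounded has a subsequence which converges in $L^2_{\rm loc}(U)$.*

**Proof.** Let $\zeta\in C_c^\infty(U)$, $0\le\zeta\le1$, and put $K=\operatorname{supp}\zeta$. The brackets span at every point of $U$. Hörmander's estimate [13] and Sobolev's inequality therefore give $\epsilon>0$ and $r>2$ such that

$$\|w\|_{L^r}\le C\|w\|_{H^\epsilon}\le C\Big(\sum\|Z_iw\|_{L^2}+\|w\|_{L^2}\Big)\le C\,\mathcal E(w)\tag{5.2}$$

for smooth $w$ supported in $K$. Define $\theta\in(0,1)$ by $\frac12=\frac\theta r+1-\theta$. Choose an integer $k$ with $k\theta\le k-1$ and put $\chi=\zeta^k$.

We have $\widetilde Q(v,\chi^2v)\le N(v)N(\chi^2v)\le CN(v)\,\mathcal E(\chi v)$. So (4.1), applied to $\widetilde Q$, gives

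$$\mathcal E(\chi v)^2\le CN(v)\,\mathcal E(\chi v)+C\|\zeta^{k-1}v\|_{L^2}^2 .$$

By Hölder's inequality, (5.2) and (5.1),

$$\|\zeta^{k-1}v\|_{L^2}\le\|\chi v\|_{L^r}^\theta\,\|v\|_{L^1(K)}^{1-\theta}\le C\,\mathcal E(\chi v)^\theta N(v)^{1-\theta}.$$

Together these yield $\mathcal E(\chi v)\le CN(v)$, and hence $\|\chi v\|_{H^\epsilon}\le CN(v)$. Rellich's theorem and a diagonal argument finish the proof. qed

## 6. An interpolation inequality

The constant in (5.1) grows faster than any power of $1/\delta$. Gevrey functions of index close to $1$ cannot concentrate fast enough to take advantage of this.

We use the inequality of BRUDNYI-GANZBURG [9]. If $S\subset\mathbb R^n$ is a convex body, $S'\subset S$ has measure at least $(1-\eta)|S|$ with $0<\eta<1$, and $\pi$ is a polynomial of degree at most $k$, then

$$\sup_S|\pi|\le T_k\Big(\frac{1+\eta^{1/n}}{1-\eta^{1/n}}\Big)\sup_{S'}|\pi|.\tag{6.1}$$

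Here $T_k$ is the Chebyshev polynomial. If $\eta\to0$ as $k\to\infty$, the factor in (6.1) is $e^{o(k)}$.

**Proposition 6.1** *Put $s_0=1+\beta/(n\omega)$. For $1\le s<s_0$, $h>0$ and $0<\theta<1$ there is $C$ such that*

$$\|v\|_{C^1}\le C\,N(v)^\theta\,\|v\|_{s,h}^{1-\theta}\tag{6.2}$$

*for all $v\in X$ with $\|v\|_{s,h}<\infty$.*

**Proof.** Normalize $\|v\|_{s,h}=1$. Then $N(v)>0$ by (5.1). Choose $\gamma$ with $n(s-1)/\beta<\gamma<1/\omega$. For a large integer $k$ put

$$\delta=k^{-\gamma},\qquad r=r_0k^{1-s},$$

where $r_0\le1/(enh)$ is a small constant.

Since $\Omega$ is Lipschitz, each $x\in\Omega$ is the vertex of a convex sector $S\subset\overline\Omega$ of radius $r$ and fixed aperture. Let $\pi$ be the Taylor polynomial of $v$ at $x$ of degree $k-1$. On $S$,

$$|v-\pi|\le(nhr)^k(k!)^{s-1}\le e^{-k}.$$

Remove from $S$ the points where $\rho<\delta$, and those where $|v|>\delta^{-\beta}\exp(C\delta^{-\omega})N(v)$. By (b), (5.1) and Chebyshev's inequality, the removed set has measure at most $C\delta^\beta$. Its relative measure in $S$ is at most $Ck^{n(s-1)-\gamma\beta}$, which tends to $0$.

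On the remaining set $|\pi|\le e^{o(k)}N(v)+e^{-k}$, because $\gamma\omega<1$. By (6.1),

$$|v(x)|=|\pi(x)|\le e^{o(k)}\big(N(v)+e^{-k}\big),$$

uniformly in $x$ and $v$.

If $N(v)$ is small, take $k=\lceil-\log N(v)\rceil$. This gives $\|v\|_\infty\le C_{\theta'}N(v)^{\theta'}$ for each $\theta'\in(0,1)$. If $N(v)$ is not small, the same bound follows from $\|v\|_\infty\le1$. Finally apply the interpolation inequality $\|v\|_{C^1}\le C_j\|v\|_\infty^{1-1/j}\|v\|_{C^j}^{1/j}$, with $j$ and $\theta'$ chosen so that $\theta'(1-1/j)=\theta$. qed

## 7. The proof of Theorem 2.1 and a consequence

**Proof of Theorem 2.1.** (i) The space $X_s$ is dense in $H^1_0$, and $F'$ and $F''$ are continuous on $H_0^1$. So there is a finite-dimensional $E\subset X_s$ with $F'E=F'X$.

Given $d\in D$, choose $d_j\in X_s$ tending to $d$ in $H_0^1$. After corrections in $E$ which tend to $0$, we may assume $F'd_j=F'd$. Apply the necessary condition [5, Theorem 8.2] to the problem restricted to $u_0+E+\mathbb Rd_j$. It gives a unit vector $\lambda$ with $\lambda_1,\dots,\lambda_l\ge0$, with $\lambda F'=0$ on $E$, and with $\lambda F''(d_j,d_j)\ge0$.

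Then $\lambda\in\Lambda$, so $q(d_j)\ge0$. In the limit $q(d)\ge0$. Hence $\bar q\ge0$.

(ii) On $D$ we have $q\ge\bar q$, so Lemma 3.1 provides $\lambda^0\in\Lambda$ such that $Q=Q_{\lambda^0}$ has finite index. By Lemma 3.2, (A) and (H), sections 4 to 6 apply to this form. Take $s_0$ from Proposition 6.1.

Suppose (2.2) fails for every $\varepsilon$. Then there are $v_j\in X$ with

$$\|v_j\|_{s,h}\le M,\qquad\|v_j\|_{L^1}\to0,\qquad\Phi(u_0+v_j)<t_j^\nu,\qquad\text{where } t_j=\|v_j\|_{C^1}>0 .$$

By the Arzelà-Ascoli theorem $t_j\to0$, so we may assume $\nu\le3$. Taylor's formula gives

$$\operatorname{dist}\big(F'v_j+\tfrac12F''(v_j,v_j),\,-P\big)\le Ct_j^\nu .$$

Multiplying by $\lambda\in\Lambda$ shows that $q(v_j)\le Ct_j^\nu$. We also get $\operatorname{dist}(F'v_j,-P)\le Ct_j^2$.

Since $P$ is polyhedral, Hoffman's lemma (see [7]) gives $\operatorname{dist}(F'v_j,(-P)\cap F'X)\le Ct_j^2$. So there are $e_j$ in a fixed finite-dimensional subspace of $X$ such that

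$$w_j:=v_j+e_j\in D,\qquad\|e_j\|_{C^1}\le Ct_j^2,\qquad q(w_j)\le q(v_j)+Ct_j^3\le Ct_j^\nu .$$

Choose $\theta$ with $2/\nu<\theta<1$. By (6.2), $N(v_j)\ge ct_j^{1/\theta}$. Since $N(e_j)\le Ct_j^2$ and $1/\theta<2$, we also have $N(w_j)\ge ct_j^{1/\theta}$ for large $j$. The directions $d_j=w_j/N(w_j)$ belong to $D$ and satisfy

$$N(d_j)=1,\qquad q(d_j)\le Ct_j^{\nu-2/\theta}\to0 .$$

By Proposition 5.3, a subsequence converges in $L^2_{\rm loc}(U)$ to some $d$. As $U$ has full measure, it converges in measure on $\Omega$. Hence $\bar q(d)\le0$. On the other hand,

$$1=Q_{\lambda^0}(d_j)+\int\kappa d_j^2\le q(d_j)+\int\kappa d_j^2 .$$

Thus $\int\kappa d^2\ge1$, and $d\ne0$. This contradiction proves (2.2), and strict optimality follows. qed

For an unconstrained problem we obtain a form of Jacobi's sufficiency theorem without the strengthened Legendre condition. The second variation need only be nonnegative on a larger domain.

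**Corollary 7.1** *Let $m=1$ and $F'=0$. Let $O\supset\overline\Omega$ be a bounded domain such that the coefficients $a$ and $V$ of the second variation $Q$ extend to a neighborhood of $\overline O$, analytically and smoothly respectively. Suppose that $Q\ge0$ on $C_c^\infty(O)$, and that the set $U_O$ of points of $O$ where $a$ is bracket generating is nonempty and connected. Then the conclusions of Theorem 2.1 (ii) hold.*

**Proof.** By analyticity $U_O$ has full measure in $O$. So (H) holds, and $U_O$ meets $O\setminus\overline\Omega$. As in Lemma 3.2, $a$ is semidefinite on $O$.

By Chow's theorem [16], each $x\in U_O$ is joined within $U_O$ to a point of $O\setminus\overline\Omega$ by finitely many arcs of the fields $\pm Z_i$. Extend $v\in X$ by zero. Apply Lemma 5.1 on $O$ to the form $Q$ along these arcs, with $r$ so small that the last ball misses $\Omega$. This gives $\int_{B(x,r)}|v|\le C_xQ(v)^{1/2}$.

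By Fatou's lemma, $\int_{B(x,r)\cap\Omega}|d|\le C_x\bar q(d)^{1/2}$ for measurable $d$. Hence $\bar q(d)>0$ unless $d=0$. qed

For instance, let $n\ge2$ and $0\in\Omega$. By Hardy's inequality, the corollary applies to every stationary point whose second variation is $\int|x|^2|\nabla v|^2-\frac{n^2}4v^2$, whatever the higher order terms of the integrand are. This form is not coercive even in $L^2$.

**Remark.** Neither (A) nor (H) can be omitted from Theorem 2.1 (ii). On the unit ball let $f(x)=\exp(-e^{1/|x|})$ and $u_0=0$, and consider

$$\int fu^2-u^4\qquad\text{and}\qquad\int f\,(|\nabla u|^2+u^2)-u^4 .$$

The first functional violates only (H), and the second only (A). For both, $\bar q(d)\ge2\int fd^2$.

Given $s>1$, let $\zeta\neq0$ be a test function on the ball of Gevrey index $s'\in(1,s)$. Then $\|\zeta(\cdot/\delta)\|_{s,h}\le\exp(C_h\delta^{-1/(s-s')})$. So the functions $\exp(-\frac14e^{1/\delta})\,\zeta(x/\delta)$ tend to $0$ in $X_s$ as $\delta\to0$. Both functionals are negative on them for small $\delta$.

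## 8. An example

We now prove Theorem 2.2. Let $\Omega=\mathbb T^2\times(0,1)$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$, with coordinates $(\theta_1,\theta_2,y)$ and total measure $1$. We regard $\Omega$ as the shell between two tori of revolution in $\mathbb R^3$, with $b=y(1-y)$. The change of variables is analytic near $\overline\Omega$, and its Jacobian is absorbed into the integrand.

For $\alpha\in\mathbb R$ and a function $g$ on $\mathbb T^2$, put $S_\alpha=\partial_1+(\alpha+y)\partial_2$ and

$$
\begin{aligned}
E_\alpha(v)&=\int(S_\alpha v)^2+y^4(\partial_2v)^2+y^{10}(\partial_yv)^2+y^5(1-e^{-1/y})v^2,\\
R_{\alpha,g}(v)&=E_\alpha(v)+\int y^4g\,v^2,\\
Q_{\alpha,g}(v)&=R_{\alpha,g}(v)+\int y^5e^{-1/y}v^2 .
\end{aligned}
$$

The coefficients of $Q_{\alpha,g}$ are analytic if $g$ is. Note that $1-e^{-1/y}\ge\frac12$.

Call $(\alpha,g)$ *stable* if $\alpha$ is irrational, $g$ is a trigonometric polynomial of mean zero, and $R_{\alpha,g}\ge\eta_0E_\alpha$ on $C_c^\infty(\Omega)$ for some $\eta_0\in(0,1]$. The next lemma places a resonance close to $y=0$ and tunes it almost to the point of instability.

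**Lemma 8.1** *Let $(\alpha,g)$ be stable, $j\ge1$ and $\epsilon>0$. There is a stable pair $(\alpha',g')$ with*

$$|\alpha'-\alpha|<\epsilon,\qquad g'=g+\tau\cos(k\cdot\theta),\qquad k\in\mathbb Z^2,\qquad|\tau|e^{|k|}<\epsilon,$$

*and there is $\psi\in C_c^\infty(\Omega)$ with $\|\psi\|_{L^2}=1$, such that*

$$Q_{\alpha',g'}(\psi)<\big(j\|\psi\|_{C^j}\big)^{-2}.\tag{8.1}$$

**Proof.** *Step 1. With $\eta=\eta_0/4$ we have $R_{\alpha',g}\ge\eta E_{\alpha'}$ for all $\alpha'$ near $\alpha$.*

Since $\alpha$ is irrational, for small $y$ and $|\alpha'-\alpha|$ we can write $g=S_{\alpha'}G$ with $G$ uniformly bounded. On the torus at such a height $y$,

$$\Big|\int_{\mathbb T^2} y^4gv^2\Big|=2\Big|\int_{\mathbb T^2} y^4Gv\,S_{\alpha'}v\Big|\le Cy^{3/2}\int_{\mathbb T^2}(S_{\alpha'}v)^2+y^5v^2 .$$

So, for small $y_1$, the inequality $R_{\alpha',g}\ge\frac12\eta_0E_{\alpha'}$ holds for functions supported in $y\le2y_1$. It also holds for functions supported in $y\ge y_1$ when $\alpha'$ is close to $\alpha$, because for these $E_{\alpha'}/E_\alpha\to1$ uniformly.

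Combine the two by (4.2), with $\vartheta(y)$ rising from $0$ to $\pi/2$ on $[y_1,2y_1]$. The error is $\int y^{10}\vartheta'^2v^2\le Cy_1^3E_{\alpha'}(v)$. Choosing first $y_1$ and then the neighborhood of $\alpha$ proves the claim.

*Step 2. The resonance.* Fix $k\in\mathbb Z^2$, $k_2\ge1$, such that $-k_1/k_2$ is interior to this neighborhood and at distance less than $\epsilon$ from $\alpha$. Take $|k|$ larger than the length of every frequency of $g$. Fix $\tau_0\in(0,\eta/8]$ with $\tau_0e^{|k|}<\epsilon$. For small irrational $\delta>0$ put

$$\alpha'=-k_1/k_2-\delta,\qquad S=S_{\alpha'},\qquad E=E_{\alpha'},\qquad R_\tau=R_{\alpha',\,g+\tau\cos(k\cdot\theta)} .$$

Constants below are independent of $\delta$, unless written $C_\delta$.

We have $S\sin(k\cdot\theta)=k_2(y-\delta)\cos(k\cdot\theta)$. Outside the layer $W=\{\delta/2<y<2\delta\}$ we have $|y-\delta|\ge y/2$. There, integration by parts gives

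$$\Big|\int_{\mathbb T^2}y^4\cos(k\cdot\theta)\,v^2\Big|\le4y^3\int_{\mathbb T^2}|v\,Sv|\le2\int_{\mathbb T^2}(Sv)^2+y^5v^2 .$$

Consequently

$$R_\tau(v)\ge\frac\eta2E(v)-\int_Wv^2\qquad(0\le\tau\le\tau_0).\tag{8.2}$$

It also follows that $|R_\tau-R_{\tau'}|\le C_\delta|\tau-\tau'|E$.

*Step 3. The threshold.* Fix a nonzero $\zeta\in C_c^\infty(-1,1)$ and put $t=\tau_0/k_2^2$. Consider

$$v=\zeta\big((y-\delta)\delta^{-5/2}\big)\,\big(1-t\cos(k\cdot\theta)\big).$$

Divide $R_{\tau_0}(v)$ by $\delta^{5/2}\int\zeta^2$. The first, third and fourth terms of $E$ contribute $O(\delta^5)$. The term containing $g$ vanishes by the choice of $k$. The remaining two terms contribute

$$\delta^4\big(\tfrac12t^2k_2^2-\tau_0t+o(1)\big)=-\delta^4\Big(\frac{\tau_0^2}{2k_2^2}+o(1)\Big).$$

So $R_{\tau_0}(v)<0$ for small $\delta$.

Let $\tau_*$ be the largest $\tau\in[0,\tau_0]$ with $R_\tau\ge0$. By Steps 1 and 2, $0<\tau_*<\tau_0$ and $\inf R_{\tau_*}/E=0$. For $0\le\tau<\tau_*$ we have $R_\tau\ge(1-\tau/\tau_*)\eta E$, so these values of $\tau$ give stable pairs.

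Choose $v_i\in C_c^\infty(\Omega)$ with $E(v_i)=1$ and $R_{\tau_*}(v_i)\to0$. The form $E$ is uniformly elliptic on compact subsets of $\Omega$. So a subsequence converges, weakly in $H^1_{\rm loc}$ and strongly in $L^2_{\rm loc}$, to some $\varphi$. By (8.2) and $E(v_i)=1$,

$$\int_W\varphi^2\ge\frac\eta2,\qquad\int_{\delta/8<y<8\delta}\varphi^2\le C\delta^{-5}.\tag{8.3}$$

The Cauchy-Schwarz inequality for $R_{\tau_*}$ gives $R_{\tau_*}(\varphi,w)=0$ for all test functions $w$. Hence $\varphi$ is smooth in $\Omega$. By (4.1),

$$R_{\tau_*}(\chi\varphi)=\int y^{10}\chi'^2\varphi^2\qquad\text{for }\chi=\chi(y)\in C_c^\infty(0,1).\tag{8.4}$$

*Step 4. Localization.* Let $\chi$ be a fixed cutoff function of $y/\delta$, supported in $(\delta/8,\delta/2)\cup(2\delta,8\delta)$. By (8.2) and (8.4),

$$\int\chi^2\varphi^2\le C\delta^3\int_{\operatorname{supp}\chi}\varphi^2 .$$

Iterate this with nested cutoffs and use (8.3). It follows that the integral of $\varphi^2$ over the heights $[\delta/4,\delta/3]\cup[3\delta,4\delta]$ is $O(\delta^K)$ for every $K$.

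Now take a cutoff $\chi$ of $y/\delta$ which is supported in $[\delta/4,4\delta]$ and equals $1$ on $[\delta/3,3\delta]$. Put $\psi=\chi\varphi/\|\chi\varphi\|_{L^2}$. By (8.3) and (8.4),

$$R_{\tau_*}(\psi)+\int y^5e^{-1/y}\psi^2=O(\delta^K)\qquad\text{for every }K .$$

On $\delta/8<y<8\delta$ the equation for $\varphi$ has ellipticity constant at least $c\delta^{10}$. All derivatives of its coefficients are bounded independently of $\delta$. In the interior energy estimates for the differentiated equation, each further derivative therefore costs a power of $\delta$. With (8.3) and Sobolev's inequality we get $\|\psi\|_{C^j}\le C\delta^{-K_j}$ for some $K_j$.

Thus (8.1) holds at $\tau=\tau_*$ if $\delta$ is small. Fix such a $\delta$. The strict inequality persists for $\tau$ slightly below $\tau_*$, where the pair is stable. qed

**Proof of Theorem 2.2.** Start from the stable pair $(\sqrt2,0)$ and apply Lemma 8.1 for $j=1,2,\dots$, obtaining functions $\psi_j$. For fixed $\psi$, the value $Q_{\alpha,g}(\psi)$ is continuous in $(\alpha,g)$. So we can choose the tolerances $\epsilon_j\le2^{-j}$ to decrease so fast that every inequality (8.1) remains strict in the limit.

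The pairs converge to some $(\alpha,g)$. The function $g$ is analytic, since $\sum|\tau_j|e^{|k^{(j)}|}<\infty$. The limit form $R_{\alpha,g}$ is nonnegative on $C_c^\infty(\Omega)$, and hence on $X$. Therefore $Q=Q_{\alpha,g}$ satisfies $Q(v)\ge\int y^5e^{-1/y}v^2$. Put

$$F(u)=Q(u)-\int u^4 .$$

The Legendre matrix is positive definite for $y>0$. By Fatou's lemma, $\bar q(d)\ge2\int y^5e^{-1/y}d^2>0$ for measurable $d\ne0$.

Finally let $t_j=(j\|\psi_j\|_{C^j})^{-1}$ and $u_j=t_j\psi_j$. Then $\|u_j\|_{C^j}=1/j$. Since $\int\psi_j^4\ge1$,

$$F(u_j)\le t_j^2\big(Q(\psi_j)-t_j^2\big)<0=F(0).$$

qed

We do not know whether an example with these properties exists in two variables. Nor do we know whether $s_0$ in Theorem 2.1 can be chosen independently of the problem.

## 9. Summary of the conditions

| Assumption | Conclusion | Source |
|---|---|---|
| $u_0$ is optimal in $u_0+X_s$ for some $s>1$ | $\bar q(d)\ge0$ for all measurable $d$ | Theorem 2.1 (i), whose proof uses neither (A) nor (H) |
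| (A), (H), and $\bar q(d)>0$ for all measurable $d\neq0$ | Strict optimality in $u_0+X_s$ for $s$ near $1$, with the growth (2.2) | Theorem 2.1 (ii) |
| Stationary point, one objective, no constraints; on a larger domain $a$ is analytic, $Q\ge0$, and the bracket generating set is nonempty and connected | The same | Corollary 7.1 |
| Analytic data, $n=3$, $a$ definite in $\Omega$, and $\bar q(d)>0$ for $d\neq 0$ | Optimality can fail in $C^\infty$, hence in every $C^k$ | Theorem 2.2 |

## 10. References

[1] A. A. Agrachev and M. Motta, Second order optimality conditions for piecewise regular extremals in optimal control, arXiv:2607.10434 (2026).

[2] M. S. Aronna, Second order necessary and sufficient optimality conditions for singular solutions of partially-affine control problems, arXiv:1703.00875 (2017).

[3] A. V. Arutyunov, Second-order conditions in extremal problems. The abnormal points, Trans. Amer. Math. Soc. 350 (1998), 4341–4365.

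[4] K. Beauchard and F. Marbach, Quadratic obstructions to small-time local controllability for scalar-input systems, J. Differential Equations 264 (2018), 3704–3774.

[5] A. Ben-Tal and J. Zowe, A unified theory of first and second order conditions for extremum problems in topological vector spaces, Technical Report 156, Department of Computer Science, Technion, 1979.

[6] E. Bierstone and P. D. Milman, Semianalytic and subanalytic sets, Publ. Math. IHÉS 67 (1988), 5–42.

[7] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, 2000.

[8] J.-M. Bony, Principe du maximum, inégalité de Harnack et unicité du problème de Cauchy pour les opérateurs elliptiques dégénérés, Ann. Inst. Fourier 19 (1969), 277–304.

[9] Yu. A. Brudnyi and M. I. Ganzburg, On an extremal problem for polynomials in $n$ variables, Math. USSR Izv. 7 (1973), 345–356.

[10] C. Christof and G. Wachsmuth, No-gap second-order conditions via a directional curvature functional, SIAM J. Optim. 28 (2018), 2097–2130.

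[11] S. J. Greenfield and N. R. Wallach, Global hypoellipticity and Liouville numbers, Proc. Amer. Math. Soc. 31 (1972), 112–114.

[12] M. R. Hestenes, Applications of the theory of quadratic forms in Hilbert space to the calculus of variations, Pacific J. Math. 1 (1951), 525–581.

[13] L. Hörmander, Hypoelliptic second order differential equations, Acta Math. 119 (1967), 147–171.

[14] A. D. Ioffe, Necessary and sufficient conditions for a local minimum. 3: Second order conditions and augmented duality, SIAM J. Control Optim. 17 (1979), 266–288.

[15] H. Maurer and J. Zowe, First and second-order necessary and sufficient optimality conditions for infinite-dimensional programming problems, Math. Programming 16 (1979), 98–110.

[16] R. Montgomery, *A Tour of Subriemannian Geometries, Their Geodesics and Applications*, Amer. Math. Soc., 2002.

[17] Y. Pinchover and K. Tintarev, A ground state alternative for singular Schrödinger operators, J. Funct. Anal. 230 (2006), 65–77.

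[18] L. Scheeffer, Über die Bedeutung der Begriffe "Maximum und Minimum" in der Variationsrechnung, Math. Ann. 26 (1886), 197–208.

[19] M. Schmidt, (Weak) Hardy and Poincaré inequalities and criticality theory, in: *Dirichlet Forms and Related Topics*, Springer, 2022.
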